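\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{{\bf X}}
\newcommand{\Y}{{\bf Y}}
\newcommand{\W}{{\bf W}}
\newcommand{\B}{{\bf B}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\LL}{{\bf L}}
\newcommand{\s}{{\bf s}}
\newcommand{\CC}{{\bf C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\dd}{{\rm d}}
\newcommand{\e}{{\rm e}}
\newcommand{\eps}{\epsilon}
\newcommand{\Ent}{{\rm Ent}}
\newcommand{\tG}{{\tilde G}}

\begin{document}

\begin{center}\LARGE\bf
Zeros of a dynamic bifurcation:\\
limits on locating the critical point\\ and detecting multiplicative noise
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
Jansons and Lythe proposed the last time at zero as a marker for a noisy
pitchfork bifurcation swept at rate $\mu$. When the noise is small it locates
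the critical value to order $\sqrt\mu$. We determine how much better one can do
with all the zeros. For a linear sweep at a known rate $\mu\to0$ and noise level
$\eps=O(\sqrt\mu)$, the smallest asymptotic variance, in the minimax sense, is
$5\mu/((4\log2-2)|\log\mu|)$. An explicit correction to the last zero attains it.
We also decide when the zeros in a bounded time interval distinguish two sweeps
whose integrated growth rates are merely continuous. Independent multiplicative
fractional noise of Hurst index $H$ can be detected with certainty from these
zeros if and only if $H\le1/4$ when its path is known, and if and only if
$H\le1/8$ when it is not.
\end{abstract}

\section{Introduction}

The times at which a noisy signal vanishes are an attractive kind of data. They
need no calibration of the amplitude, and they survive any distortion that
preserves the sign. Jansons and Lythe \cite{JL} argued that last zeros,
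excursions and local times should be used to extract the underlying dynamics
from such a signal, and they calculated the distributions of several of these
quantities. Here we ask how far that program can go for the dynamic pitchfork
bifurcation. The answer requires bounds that hold for every statistic of the
zeros.

Section 2 describes the zeros as a point process of gaps. In Section 3 we prove
a lower bound on the error with which they locate the bifurcation, and construct
an estimator that attains it. In Section 4 we find which perturbations of the
sweep they can reveal. Two lemmas and one integral are left to the appendices.

\subsection{Locating a dynamic bifurcation}

When a parameter is swept through a critical value at rate $\mu$, the visible
transition is delayed by an amount that depends on the noise level $\eps$.
Berglund and Gentz \cite{BG} give a rigorous description of the paths for small
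noise. The last zero avoids the delay: for $\eps\ll\sqrt\mu$, the parameter value
at which it occurs is centered on the critical value, with a spread of order
$\sqrt\mu$ \cite{JL}. We show that, for $\eps=O(\sqrt\mu)$, the earlier zeros reduce
the error by a factor of order $|\log\mu|^{1/2}$ and no more, and we find the
constant.

Crossing counts have been used for inference on stationary diffusions
\cite{FZ}, and Hasan et al.\ \cite{Ha} fit drifts numerically to excursion lengths.
We know of no earlier bound for locating a bifurcation from zeros. Our statistical
tools are classical: the Cram\'er--Rao argument of Hodges and Lehmann \cite{HL}
and Le Cam's one-step correction \cite{vdV}.

\subsection{Irregular sweeps and multiplicative noise}

It is remarked in \cite{JL} that multiplicative noise matters less than additive
noise. For the zeros, we show that it cannot even be detected with certainty unless
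it is much rougher than white noise.

For the linearized equation, changing the sweep moves the zeros by a $C^1$
diffeomorphism of time. The question is therefore which diffeomorphisms preserve
the null events of the Brownian zero set. The closest result we know is that of
von Renesse, Yor and Zambotti \cite{RYZ}. They prove that $C^{1,\alpha}$
regularity suffices for subordinators of gamma type, a class that excludes
Brownian inverse local time. We obtain a necessary and sufficient condition in
the Brownian case. Criteria in terms of squared changes of jump intensity are
well known \cite{JS,SV}; the new step converts such a criterion into a condition
on the sweep itself. When the perturbation is random and its path is unknown, the
critical exponent drops from $1/4$ to $1/8$. This part of the work is in the spirit
of Cheridito's threshold $3/4$ for the whole path of a sum of Brownian and
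fractional Brownian motions \cite{Ch}.

\section{Stochastic calculus of zeros}

Let $G$ be continuous on $[t_0,t_1)$, let $\B$ be a Brownian motion, and put
\[
\phi(t)=\int_{t_0}^t\e^{-2G(s)}\dd s,\qquad \X_t=\e^{G(t)}\B_{\phi(t)}.
\]
If $G$ is $C^1$ then $\dd\X_t=G'(t)\X_t\dd t+\dd\W_t$ and $\X_{t_0}=0$, so $G$
is the integrated growth rate. We assume that $\phi(t)\to\infty$ as $t\to t_1$.
When only a bounded interval matters, this is arranged by {\em freezing} $G$,
that is, keeping it constant afterwards. The zero set $\Z$ of $\X$ is the preimage
under $\phi$ of that of $\B$, and its law is denoted by $P_G$. Thus $P_0$ is the
law of the Brownian zeros. The bounded components $(l,r)$ of the complement of
$\Z$ are called {\em gaps}.

The following formulas are standard for Brownian motion \cite{RY,FPY}, and follow
for $\X$ by the change of variable $\phi$. The local time $\LL$ of $\X$ at zero
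satisfies $\dd\LL_t=\e^{G(t)}\dd\ell_{\phi(t)}$, where $\ell$ is that of $\B$.
For $F(l,r)\ge0$ predictable in $l$,
\begin{equation}
\begin{split}
\E\sum_{\rm gaps}F(l,r)&=\E\iint F(l,r)\,n_G(l,r)\,\dd r\,\dd\LL_l,\\
n_G(l,r)&=\frac{\phi'(l)^{1/2}\phi'(r)}{\sqrt{2\pi}\,(\phi(r)-\phi(l))^{3/2}},
\qquad r>l.
\end{split}
\label{comp}
\end{equation}
We call $n_G\,\dd r\,\dd\LL_l$ the compensator of the gaps. For bounded integrable
$F$, the sum minus the double integral is the final value of a martingale, indexed
by local time, with predictable bracket $\iint F^2n_G\,\dd r\,\dd\LL_l$.
Integration gives
\begin{equation}
\int_{l+u}^{t_1}n_G(l,r)\,\dd r
=\sqrt{\frac2\pi}\left(\int_0^u\e^{-2(G(l+v)-G(l))}\dd v\right)^{-1/2}.
\label{tail}
\end{equation}
If $N_t(u)$ counts the gaps longer than $u$ that begin before $t$, then
\begin{equation}
\LL_t=\lim_{u\to0}\sqrt{\pi u/2}\;N_t(u)\quad\hbox{almost surely}.
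\label{levy}
\end{equation}
Hence $\LL$ is a function of $\Z$, and the function does not depend on $G$.

The first two moment densities of $\dd\LL$ are, for $l<l'$,
\begin{equation}
p_G(l)=\left(\frac{\phi'(l)}{2\pi\phi(l)}\right)^{1/2},\qquad
R_G(l,l')=\frac1{2\pi}\left(\frac{\phi'(l)\phi'(l')}{\phi(l)(\phi(l')-\phi(l))}\right)^{1/2}.
\label{mom}
\end{equation}
Let $\Pi_{G,l}$ be the law of the preimage under $\phi$ of the zeros of a Brownian
bridge of duration $\phi(l)$. Then, for $F\ge0$,
\begin{equation}
\E\int F(l,\Z\cap[t_0,l])\,\dd\LL_l=\int p_G(l)\,\Pi_{G,l}[F(l,\cdot)]\,\dd l.
\label{palm}
\end{equation}

By (\ref{mom}), the covariance density of $\dd\LL$ is $p_G(l)p_G(l')k(y(l')-y(l))$,
where $y=\log\phi$ and $k(y)=(1-\e^{-|y|})^{-1/2}-1$. Since $k$ is integrable and
$2\pi p_G^2=y'$, Young's convolution inequality in the variable $y$ gives
\begin{equation}
{\rm Var}\int a(l)\,\dd\LL_l\le C\int a(l)^2\dd l
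\label{var}
\end{equation}
for deterministic $a$, with $C$ independent of $G$.

We compare laws using the relative entropy $\Ent(P|Q)=\int\log(\dd P/\dd Q)\,\dd P$
and the function $\psi(x)=x\log x-x+1\le(x-1)^2$. The next two lemmas are proved
in Appendices 1 and 2. The first is a form of a standard fact about point processes.

\begin{lemma}
Let the law $P$ of $\Z$ be some $P_G$, or a mixture of such laws. Suppose that in
some filtration the gaps have compensator $\rho\,n_\tG\,\dd r\,\dd\LL_l$, with
$\rho$ predictable and $\tG$ deterministic. Put
$A=\iint(\rho-1)^2n_\tG\,\dd r\,\dd\LL_l$.

(a) $\Ent(P|P_\tG)\le\E\iint\psi(\rho)n_\tG\,\dd r\,\dd\LL_l\le\E A$. If only
the gaps beginning before a fixed time $T$ are observed, the integrals may be
restricted to $l<T$.

(b) If $P_\tG(E)=0$, then the event $\{\Z\in E,\ A<\infty\}$ has probability zero.
\end{lemma}

\begin{lemma}
Let $h=G-\tG$ satisfy $\sup h-\inf h\le\omega$, and let $\rho=n_G/n_\tG$. Then
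$|\log\rho|\le5\omega$ and, for every $l$,
\[
\int(\rho(l,r)-1)^2n_\tG(l,r)\,\dd r\ \asymp\ \int(h(r)-h(l))^2n_\tG(l,r)\,\dd r.
\]
Here $\asymp$ means that each side is at most a constant times the other. The
constant depends only on $\omega$.
\end{lemma}

Writing $V(h)$ for the total variation of $h$, we obtain from the lemmas and
(\ref{comp})
\begin{equation}
\Ent(P_G|P_\tG)\le C_\omega\,\E_G\sum_{\rm gaps}(h(r)-h(l))^2\le C_\omega V(h)^2.
\label{bv}
\end{equation}

\section{The dynamic pitchfork bifurcation}

Consider the equation of \cite{JL} with an unknown critical value
$\vartheta\in[-\frac12,\frac12]$:
\[
\dd\X_t=\big((\mu t-\vartheta)\X_t-\X_t^3\big)\dd t+\eps\,\dd\W_t,
\qquad \X_{-1/\mu}=0.
\]
Measuring time in units of $\mu^{-1/2}$ and $\X$ in units of $\eps\mu^{-1/4}$ gives
\begin{equation}
\dd\X_t=\big((t-\theta)\X_t-\lambda\X_t^3\big)\dd t+\dd\W_t,\qquad \X_{-M}=0,
\label{sde}
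\end{equation}
where $M=\mu^{-1/2}$, $\theta=M\vartheta$ and $\lambda=\eps^2/\mu$. The data are all
the zeros in $[-M,\infty)$, and $\s$ is the last of them. Estimators may depend on
$\mu$, on $\eps$ and on independent randomization. They may therefore use the sign
of the path too, because the signs of the excursions are independent fair coins
given the zeros. Define
\[
q(x)=\frac x2+\frac32(1-x\coth x),\qquad I=\frac45(2\log2-1),\qquad
\delta=(I\log M)^{-1/2}.
\]

\begin{theorem}
Fix $\Lambda<\infty$ and let $\mu\to0$ with $0<\eps^2\le\Lambda\mu$.

(a) For any estimators $\hat\theta$ based on the zeros of (\ref{sde}), and any $a>0$,
\[
\liminf_{\mu\to0}\ \sup_{|\theta|\le M/2}\
\E_\theta\min\left\{\frac{(\hat\theta-\theta)^2}{\delta^2},\,a^2\right\}
\ge\left(1+\frac2a\right)^{-2}.
\]
In particular, the worst-case mean square error is at least $(1-o(1))\delta^2$.

(b) Let
\begin{equation}
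\theta^*=\s+\delta^2\sum_{\rm gaps}\frac{q\big((\s-l)(r-l)\big)}{\s-l}.
\label{est}
\end{equation}
Then $(\theta^*-\theta)/\delta$ converges in law to a standard Gaussian variable,
uniformly in $\theta$ and $\eps$.
\end{theorem}

In the original units the optimal variance is
\[
\mu\delta^2=\frac{5}{4\log2-2}\,\frac{\mu}{|\log\mu|}\simeq6.47\,\frac{\mu}{|\log\mu|}.
\]
The estimator (\ref{est}) does not require knowledge of $\eps$. Its sum converges
absolutely because $|q(x)|\le x$.

For the proof we take $|\theta|\le1$ and allow any starting time
$t_0\in[-3M/2,-M/2]$. This suffices for (a), and also for (b) because (\ref{est})
commutes with translations of time. We cut the path at time $-K$, where
$3\le K\le M/4$. Constants depend only on $\Lambda$ unless indicated.

\subsection{Linearized equation: information in the gaps}

Set $\lambda=0$ and $G(t)=t^2/2-\theta t$, frozen after time $0$. Write $n_\theta$
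and $p_\theta$ for $n_G$ and $p_G$. For a gap beginning at $l<-K$ put
\[
\gamma=\theta-l\ge2,\qquad u=r-l.
\]
If $v\le1$ then $G(l+v)-G(l)=-\gamma v+v^2/2$. Thus, for $u\le1$,
\begin{equation}
n_\theta(l,l+u)=\gamma^{3/2}\nu(\gamma u)\,(1+O(u^2)),\qquad
\nu(x)=\frac{\e^{x/2}}{\sqrt{2\pi}\,(\sinh x)^{3/2}}.
\label{ou}
\end{equation}
Here $\nu$ is the density of Ornstein--Uhlenbeck excursion lengths \cite{PY}.
By (\ref{tail}), the lengths $u>1$ have total mass $O(\gamma^{1/2}\e^{-\gamma})$.

The logarithmic derivative of $\gamma^{3/2}\nu(\gamma u)$ with respect to $\gamma$
is $f(\gamma,u)=q(\gamma u)/\gamma$. It satisfies
\begin{equation}
|f|\le u,\qquad \partial_\gamma f=-\frac{w(\gamma u)}{\gamma^2},\qquad
|\partial_\gamma^2f|\le\frac{Cu}{\gamma^2},
\label{fder}
\end{equation}
where $w(x)=\frac32(1-x^2/\sinh^2x)$. In Appendix 3 we show that
\begin{equation}
\int_0^\infty q\nu=0,\qquad \int_0^\infty q^2\nu=\int_0^\infty w\nu=\sqrt\pi\,I.
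\label{const}
\end{equation}
Since $\nu$ decays exponentially, (\ref{ou}) gives, for each of $F=q,q^2,w,w^2,x^4$,
\begin{equation}
\int_0^1F(\gamma u)\,n_\theta(l,l+u)\,\dd u
=\gamma^{1/2}\left(\int_0^\infty F\nu+O(\gamma^{-2})\right).
\label{frozen}
\end{equation}

The variance of $\X_l$ is
\begin{equation}
\frac{\phi(l)}{\phi'(l)}=\int_0^{l-t_0}\e^{-2\gamma y-y^2}\dd y\le\frac1{2\gamma}.
\label{xvar}
\end{equation}
Hence $p_\theta(l)=\sqrt{\gamma/\pi}\,(1+O(\gamma^{-2}))$ for $l\ge t_0+1$, and
$p_\theta(l)\le C(\gamma^{1/2}+(l-t_0)^{-1/2})$ throughout. It follows that
\begin{equation}
\int_{t_0}^{-K}\frac{p_\theta(l)}{\gamma^{3/2}}\,\dd l=\frac{\log(M/K)}{\sqrt\pi}+O(1),
\qquad \int_{t_0}^{-K}\frac{p_\theta(l)}{\gamma^{5/2}}\,\dd l=O(1).
\label{log}
\end{equation}
It also follows, using (\ref{comp}), that
\begin{equation}
{\cal P}[\hbox{a gap longer than $1$ begins before $-K$}]\le C\e^{-K/2}.
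\label{long}
\end{equation}

Let $P_\theta$ now denote the law of the gaps beginning before $-K$. From
(\ref{comp}), the derivative $\partial_\theta\log n_\theta(l,l+u)$ equals
$2\min(u,|l|)$ minus three times the average of $\min(v,|l|)$ over $0\le v\le u$
with weight $\e^{-2G(l+v)}$. Its absolute value is at most $2\min(u,|l|)$. For
$u\le1$ it equals $f(\gamma,u)+O(u^3)$.

Apply Lemma 1(a) to $P_\theta$ and $P_{\theta+\eta}$. The integrand is
$(\e^z-1-z)n_\theta$, where $z=\log(n_{\theta+\eta}/n_\theta)$. For fixed $M$,
dominated convergence, followed by (\ref{const}), (\ref{frozen}) and (\ref{log}), gives
\begin{equation}
\limsup_{\eta\to0}\frac{2\,\Ent(P_\theta|P_{\theta+\eta})}{\eta^2}
\le\int_{t_0}^{-K}\!p_\theta(l)\int(\partial_\theta\log n_\theta)^2n_\theta\,\dd r\,\dd l
\le J,
\label{fisher}
\end{equation}
where $J=I\log M+C$.

Let $0<b\le1$, and let $\tau$ be an estimator with values in $[0,b]$, based on these
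gaps and possibly randomized. Put $m(\theta)=\E_\theta\tau$ and
$R=\sup_{0\le\theta\le b}\E_\theta(\tau-\theta)^2$. We use the inequality
\begin{equation}
\E_PF\le\Ent(P|Q)+\log\E_Q\e^F
\label{dv}
\end{equation}
with $F=c\eta(\tau-m(\theta+\eta))$, for real $c$. When $\theta$ and $\theta+\eta$
lie in $[0,b]$, it yields
\[
c\eta\,(m(\theta)-m(\theta+\eta))\le\tfrac12\eta^2(J+c^2R)+o(\eta^2).
\]
Optimizing over $c$ shows that all Dini derivatives of $m$ are at most $\sqrt{JR}$
in absolute value. Therefore $b-2\sqrt R\le m(b)-m(0)\le b\sqrt{JR}$, that is,
\begin{equation}
R\ge\big(\sqrt J+2/b\big)^{-2}.
\label{cr}
\end{equation}

\subsection{Effect of the cubic term: the lower bound}

We need two estimates for $0<\lambda\le\Lambda$. The first concerns early times.
By Girsanov's theorem and (\ref{xvar}), the relative entropy of the linearized
path with respect to the path of (\ref{sde}), up to time $1-K$, is
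$\frac12\lambda^2\int_{t_0}^{1-K}\E\X_t^6\,\dd t\le C/K^2$. By Pinsker's inequality,
\begin{equation}
\hbox{the two path laws on $[t_0,1-K]$ are within $C/K$ in total variation.}
\label{tv}
\end{equation}

The second concerns late times. The generator of (\ref{sde}) maps $U(x)=\e^{-x^2}$ to
\[
-U(x)+2x^2\big(\lambda x^2-(t-\theta-1)\big)\e^{-x^2}.
\]
For $t\ge3$ the second term is positive only where $x^2>(t-2)/\Lambda$, so it is at
most $C\e^{-ct}$ for some $c\in(0,1)$. Whatever the state at time $3$, it follows that
$\E U(\X_t)\le C'\e^{-ct}$ and that $U(\X_t)+Cc^{-1}\e^{-ct}$ is a supermartingale.
This supermartingale is positive, and is at least $1$ at every zero. Hence
\begin{equation}
{\cal P}[\hbox{there is a zero after time $t$}]\le C''\e^{-ct}.
\label{late}
\end{equation}

To prove Theorem 1(a), fix $a$ and $K$ and let $0\le\theta\le b=a\delta$. We simulate
the data from the gaps of Section 3.1. Those gaps give the zeros of the linearized
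equation up to $\kappa$, the first zero after $-K$. Continue from $\X_\kappa=0$ with
an independent solution of (\ref{sde}) with parameter $0$. This rule does not
involve $\theta$.

Compare the simulated zeros with those of (\ref{sde}). By (\ref{long}) and (\ref{tv}),
they can be coupled so that, except with probability $C/K$, they agree up to
$\kappa$ and $\kappa\le1-K$. On $[\kappa,K]$ the two continuations have relative
entropy $\frac12\theta^2\int\E\X_t^2\,\dd t\le C_Kb^2$; the cubic term contributes
negatively to $\frac{\dd}{\dd t}\E\X_t^2$, so the bound is uniform in $\lambda$.
By (\ref{late}), neither continuation has a zero after $K$, except with probability
$C\e^{-cK}$. The total variation distance between the true and simulated data is
therefore at most $C/K+C_Kb$.

Given $\hat\theta$, project it onto $[0,b]$. The squared error of the projection is
at most $\min\{(\hat\theta-\theta)^2,b^2\}$. Applied to the simulated data, the
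projection is an estimator covered by (\ref{cr}). Thus
\[
\sup_{0\le\theta\le b}\E_\theta\min\left\{\frac{(\hat\theta-\theta)^2}{\delta^2},a^2\right\}
\ge\left(\delta\sqrt J+\frac2a\right)^{-2}-a^2\left(\frac CK+C_Ka\delta\right).
\]
As $M\to\infty$, we have $\delta\to0$ and $\delta\sqrt J\to1$. Letting $K\to\infty$
afterwards proves (a).

\subsection{Correcting the last zero}

Take $\theta=0$. By (\ref{long}) and (\ref{tv}) there is a zero in $[-K,1-K]$ except
with probability $C/K$. Together with (\ref{late}), this shows that $\s=O_P(1)$,
that is, $\s$ is bounded in probability.

Now choose $K=(\log M)^{1/4}$. Let $\sum'$ run over the gaps with $l<-K$ and $u\le1$,
and put
\[
S={\sum}'f(\gamma,u),\qquad S'={\sum}'\gamma^{-2}w(\gamma u).
\]
We claim that
\begin{equation}
\delta S\to N(0,1)\ \hbox{in law},\qquad S'=I\log(M/K)+O_P(1).
\label{clt}
\end{equation}
Both sums depend only on the path up to time $1-K$. By (\ref{tv}) it suffices to
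treat the linearized equation. For that equation, (\ref{var}) and (\ref{log}) give
\[
\int_{t_0}^{-K}\gamma^{-3/2}\dd\LL_l=\frac{\log(M/K)}{\sqrt\pi}+O_P(1),\qquad
\int_{t_0}^{-K}\gamma^{-5/2}\dd\LL_l=O_P(1).
\]
By (\ref{const}) and (\ref{frozen}), the compensator of $S$ is $O_P(1)$, and its
martingale part has bracket $I\log(M/K)+O_P(1)$. The jumps are at most $1$, so the
martingale central limit theorem \cite{JS} gives the first claim. The compensator
of $S'$ is $I\log(M/K)+O_P(1)$ and its bracket is $O_P(1)$, which gives the second.

With probability tending to one, $|\s|\le K/2$ and every gap omitted from $\sum'$
lies in $[-K,\s]$. Since $|f|\le u$, the omitted gaps contribute at most $2K$ to the
sum in (\ref{est}). For the others, (\ref{fder}) and the bound
$\sum'u\gamma^{-2}\le\int_{K-1}^\infty y^{-2}\dd y\le1$ give
\[
{\sum}'f(\gamma+\s,u)=S-\s S'+O(\s^2).
\]
By (\ref{clt}), $\delta^2\s S'=\s+O_P(\delta^2\log K)$, which cancels the first term
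of (\ref{est}). We are left with
\[
\theta^*/\delta=\delta S+O_P(\delta K),\qquad \delta K\to0.
\]
All estimates are uniform in $t_0$ and $\lambda$, and (b) follows.

\section{Exact results on irregular sweeps}

We now fix $\eps>0$ and a time interval $[0,T]$, and let the integrated growth rate
$G$ be any continuous function. The equation
\begin{equation}
\dd\X_t=\X_t\circ\dd G(t)-\X_t^3\,\dd t+\eps\,\dd\W_t,\qquad \X_0=0,
\label{rough}
\end{equation}
means that $\X=\e^G\Y$, where $\dd\Y=-\e^{2G}\Y^3\dd t+\eps\,\e^{-G}\dd\W$.
The data are $\Z\cap[0,T]$. Two models can be told apart with certainty exactly when
the laws of these data are mutually singular.

The process $\Y$ does not explode. By Girsanov's theorem, its law on $[0,T]$ is
therefore equivalent to the law obtained by dropping the cubic term. This holds for
each $G$, and hence for mixtures over $G$. In proving absolute continuity or
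singularity we may thus work with the laws $P_G$ of Section 2.

The deciding quantity is the quadratic variation of a function across the gaps:
\[
[h]_\Z=\sum_{{\rm gaps}\ \subset\,[0,T]}(h(r)-h(l))^2.
\]

\begin{theorem}
Let $G$ and $\tG$ be continuous on $[0,T]$, and let $h=G-\tG$. The two laws of the
zeros of (\ref{rough}) are equivalent on the event $\{[h]_\Z<\infty\}$ and mutually
singular on its complement. They are equivalent if
\begin{equation}
\int_0^T\!\!\int_l^T\frac{(h(r)-h(l))^2}{l^{1/2}(r-l)^{3/2}}\,\dd r\,\dd l<\infty.
\label{sob}
\end{equation}
For the linearized equation, (\ref{sob}) is necessary and sufficient for the relative
entropy to be finite.
\end{theorem}

Apart from the weight at the starting time, (\ref{sob}) says that $h$ has a quarter
of a derivative in $L^2$. It holds whenever $h$ is H\"older continuous of order
greater than $1/4$.

\begin{theorem}
Let $G=G_0+\sigma\B^H$, where $G_0$ is deterministic and $C^1$, and $\B^H$ is a
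standard fractional Brownian motion of index $H\in(0,1)$, independent of $\W$.
Compare the law of the zeros of (\ref{rough}) in $[0,T]$ for $\sigma>0$ with the law
for $\sigma=0$.

(a) For almost every path of $\B^H$, the conditional law given that path is
equivalent to the law for $\sigma=0$ if $H>1/4$, and singular to it if $H\le1/4$.

(b) The law averaged over $\B^H$ is absolutely continuous with respect to the law for
$\sigma=0$ if $H>1/8$. If $H\le1/8$, the averaged laws for distinct $\sigma\ge0$ are
mutually singular.
\end{theorem}

Multiplicative white noise is the case $H=1/2$. There the quadratic variation
$\int(\eps^2+\sigma^2\X_t^2)\dd t$ of one path determines $\sigma$. Yet the zeros of
finitely many paths cannot establish with certainty that $\sigma\ne0$.

\subsection{Known perturbations}

To prove Theorem 2, freeze $G$ and $\tG$ after $T$. Let $\rho=n_G/n_\tG$, which is
$1$ for $l\ge T$, and define $A$ as in Lemma 1. By Lemma 2, under either law $A$ is
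comparable to the compensator of the sum of $(h(r)-h(l))^2$ over all gaps. That sum
differs from $[h]_\Z$ by one bounded term. A sum of bounded nonnegative terms and its
compensator are finite on the same event, as is seen by stopping either when it
exceeds a given level and using (\ref{comp}). Thus, under both laws,
\[
\{[h]_\Z<\infty\}=\{A<\infty\}\quad\hbox{almost surely}.
\]
Lemma 1(b) gives $P_G\ll P_\tG$ on this event, and exchanging $G$ and $\tG$ gives
the converse.

For singularity, put $F_\eta=(\rho-1){\bf 1}\{l+\eta<r\le T\}$ and
\[
S_\eta=\sum_{\rm gaps}F_\eta-\iint F_\eta n_\tG\,\dd r\,\dd\LL_l,\qquad
A_\eta=\iint F_\eta^2n_\tG\,\dd r\,\dd\LL_l.
\]
These are functions of the data, by (\ref{levy}). The part of $A$ from $r>T$ has mean
at most $C\int_0^Tl^{-1/2}(T-l)^{-1/2}\dd l<\infty$. So $A_\eta\to\infty$ on
$\{A=\infty\}$ as $\eta\to0$.

Under $P_\tG$, $S_\eta$ is the final value of a martingale with bracket $A_\eta$.
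Under $P_G$, the same is true of $S_\eta-A_\eta$, with bracket at most $CA_\eta$.
If $S$ denotes either one, Lenglart's inequality gives
${\cal P}[|S|\ge x,\,A_\eta\le y]\le Cy/x^2$. Summing over the ranges
$2^jm<A_\eta\le2^{j+1}m$ gives
\[
{\cal P}[\,|S|\ge A_\eta/2,\ A_\eta>m\,]\le C/m.
\]
Within $\{A=\infty\}$, the event $\{S_\eta>A_\eta/2\}$ therefore has $P_\tG$-probability
tending to zero, and its complement has $P_G$-probability tending to zero. This proves
singularity.

On $[0,T]$ we have $p_G(l)\asymp l^{-1/2}$ and $n_G(l,r)\asymp(r-l)^{-3/2}$, and
likewise for $\tG$. Hence (\ref{sob}) says exactly that $[h]_\Z$ has finite mean
under either law. It implies equivalence and, by (\ref{bv}), finite entropy.
Conversely, the stochastic exponential
\[
\prod_{\rm gaps}(1+F_\eta)\,\exp\Big(-\iint F_\eta n_\tG\,\dd r\,\dd\LL_l\Big)
\]
has $P_\tG$-mean at most $1$. Its logarithm has $P_G$-mean
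$\E_G\iint\psi(1+F_\eta)n_\tG\,\dd r\,\dd\LL_l\ge c\,\E_GA_\eta$. By (\ref{dv}),
finite entropy implies $\E_GA<\infty$, and hence (\ref{sob}). Theorem 2 is proved.

Theorem 3(a) for $H>1/4$ follows from the H\"older continuity of $\B^H$. Let $H\le1/4$,
and take $\Z$ with law $P_{G_0}$, independent of $\B^H$. Since $\LL_T>0$, (\ref{levy})
shows that $\sum(r-l)^{2H}$ over the gaps in $[0,T]$ diverges. Centered jointly
Gaussian variables $\xi_i$ satisfy
\[
\E\exp\Big(-\sum\xi_i^2\Big)\le\Big(1+2\sum\E\xi_i^2\Big)^{-1/2},
\]
as is seen by diagonalizing their covariance. Applying this given $\Z$ shows that
$[\B^H]_\Z=\infty$ almost surely. Fubini's theorem and Theorem 2 complete the proof
of (a).

\subsection{Unknown perturbations: the case $H>1/8$}

By part (a) we may assume $1/8<H\le1/4$. Extend $G_0$ as a $C^1$ function to $[0,T+1]$,
and freeze $G$ after $T+1$. We write $\CC$ for quantities of the form
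$C\exp(C\sup|G|)$. These have moments of all orders, by Fernique's theorem.
By Theorem 2 it is enough to prove absolute continuity with respect to $P_0$.

Let $\rho_G=n_G/n_0$, so that $\rho_G\le\CC$. For $l<T$, put
$\pi_G=p_G(l)\Pi_{G,l}$, and define a finite measure on pairs $(G,\Z\cap[0,l])$ by
\[
\Q_l[F]=\E\,\pi_G[F(G,\cdot)].
\]
Let $\bar\rho(l,r)$ be a jointly measurable version of the conditional expectation of
$\rho_G(l,r)$ given $\Z\cap[0,l]$ under $\Q_l$. By (\ref{comp}) and (\ref{palm}), the
gaps have compensator $\bar\rho\,n_0\,\dd r\,\dd\LL_l$ in their own filtration. We show that
\begin{equation}
\Q_l\big[(\bar\rho(l,l+u)-1)^2\big]\le C\,l^{-1/2}\min(1,u^{4H}).
\label{key}
\end{equation}
By Lemma 1(a) and (\ref{palm}), the relative entropy is then at most a constant times
$\int_0^\infty\min(1,u^{4H})u^{-3/2}\dd u$. This is finite for $H>1/8$, as required.

Since $p_G(l)\le\CC l^{-1/2}$, Jensen's inequality gives (\ref{key}) for $u>1$.
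For $u\le1$, put $Y_v=\B^H_{l+v}-\B^H_l$. Taylor expansion of (\ref{comp}) gives
\[
|\rho_G(l,l+u)-1-\zeta|\le\CC\Big(u+\sup_{v\le u}Y_v^2\Big),\qquad
\zeta=\sigma\Big(\frac3u\int_0^uY_v\,\dd v-2Y_u\Big).
\]
By self-similarity and Jensen's inequality, the remainder contributes at most
$Cl^{-1/2}u^{4H}$ to (\ref{key}). The Gaussian variable $\zeta$ has variance
$cu^{2H}$, with $c>0$ because $\B^H$ has full support. It is too large to be
bounded in the same way. We show instead that the earlier zeros say little about
its sign.

Reflect $G$ in the direction of $\zeta$:
\[
G^*=G+h,\qquad h(t)=-2\zeta\,\frac{{\rm Cov}(G(t),\zeta)}{\E\zeta^2}.
\]
Then $(G^*,-\zeta)$ has the same law as $(G,\zeta)$, and $h(0)=0$. For $t\le l$,
\[
2\,{\rm Cov}(\B^H_t,Y_v)=(l+v)^{2H}-l^{2H}-\big[(l-t+v)^{2H}-(l-t)^{2H}\big].
\]
As $2H<1$, the bracket is monotone in $t$, with values in $[0,v^{2H}]$. The variation
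of $h$ on $[0,l]$ therefore satisfies
\begin{equation}
V(h)\le C|\zeta|.
\label{vh}
\end{equation}

Next we compare $\pi_G$ with $\pi_{G^*}$. A Brownian bridge of duration $\Phi$ can be
written as $(1-s/\Phi)\B_{s\Phi/(\Phi-s)}$. By this and scale invariance,
$\Pi_{G,l}=P_{G^\circ}$ on $[0,l)$, where $G^\circ=G+\log(\phi(l)-\phi)$. Moreover
\[
(G^*)^\circ-G^\circ=h+\log m,\qquad
m(t)=\frac{1}{\phi(l)-\phi(t)}\int_t^l\e^{-2h}\dd\phi.
\]
Regarding $h$ and $m$ as functions of $x=\phi(l)-\phi(t)$, we have
$m(x)=\int_0^1\e^{-2h(sx)}\dd s$. So $V(m)\le V(\e^{-2h})$.

Suppose that $V(h)\le1$. Then $V(h+\log m)\le CV(h)$, and (\ref{bv}) bounds the
relative entropy of $\Pi_{G,l}$ and $\Pi_{G^*,l}$ by $CV(h)^2$. The same bound holds
for their squared Hellinger distance. Also $|\log(p_{G^*}(l)/p_G(l))|\le2V(h)$.
With (\ref{vh}), these facts give
\[
\int\big(\sqrt{\dd\pi_G}-\sqrt{\dd\pi_{G^*}}\big)^2\le C\zeta^2\big(p_G(l)+p_{G^*}(l)\big).
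\]
If $V(h)>1$ this inequality is immediate from (\ref{vh}).

For bounded $F$ depending only on $\Z\cap[0,l]$, the Cauchy--Schwarz inequality now gives
\[
|\pi_G[F]-\pi_{G^*}[F]|^2\le C\zeta^2\big(p_G(l)+p_{G^*}(l)\big)
\big(\pi_G[F^2]+\pi_{G^*}[F^2]\big).
\]
Using the reflection symmetry and Cauchy--Schwarz once more,
\[
|\Q_l[\zeta F]|=\tfrac12\big|\E\big[\zeta\,(\pi_G[F]-\pi_{G^*}[F])\big]\big|
\le C\,\E[\zeta^4p_G(l)]^{1/2}\,\Q_l[F^2]^{1/2}.
\]
By duality, the conditional expectation of $\zeta$ given $\Z\cap[0,l]$ has squared
$L^2(\Q_l)$ norm at most $C\,\E[\zeta^4p_G(l)]\le Cl^{-1/2}u^{4H}$. This proves
(\ref{key}).

\subsection{Counting short gaps: the case $H\le1/8$}

Keep the conventions of Section 4.2, and let $u_j=2^{-j}$. We prove that, for the
linearized equation and every $\sigma\ge0$,
\begin{equation}
\frac1n\sum_{j=1}^nu_j^{-2H}\Big(\sqrt{\pi u_j/2}\;N_T(u_j)-\LL_T\Big)
\longrightarrow c_H\sigma^2\LL_T\quad\hbox{in }L^2,
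\label{test}
\end{equation}
where
\[
c_H=\frac{4H+1}{4(H+1)(2H+1)}.
\]
Omitting the gap that straddles $T$ changes $N_T$ by at most $1$ and does not affect
the limit. Since $\LL_T$ is a positive function of the data, (\ref{test}) recovers
$\sigma$ from one zero set, and so completes the proof of Theorem 3.

Put $D=G(l+v)-G(l)$, and let a bar denote the average over $0\le v\le u$, where
$u\le1$. By (\ref{comp}) and (\ref{tail}), applied given $G$,
\begin{equation}
\sqrt{\pi u/2}\;N_T(u)=\int_0^T\big(\overline{\e^{-2D}}\big)^{-1/2}\dd\LL_l
+\sqrt{\pi u/2}\;{\cal M}(u),
\label{count}
\end{equation}
where ${\cal M}(u)$ is the compensated count. Define $b_u(l)$ by
\begin{equation}
\big(\overline{\e^{-2D}}\big)^{-1/2}
=1-\overline{(\e^{-D}-1)}+u^{2H}\big(c_H\sigma^2+b_u(l)\big).
\label{split}
\end{equation}
We show in turn that $\cal M$, $\e^{-D}-1$ and $b_u$ contribute nothing to the limit
in (\ref{test}).

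First, $\E[{\cal M}(u){\cal M}(u')]=\E N_T(u')\le Cu'^{-1/2}$ for $u\le u'$. Since
$\frac12-2H\ge\frac14$, the variables $u_j^{1/2-2H}{\cal M}(u_j)$ have covariances
between $0$ and $C2^{-|j-k|/4}$. Their averages tend to zero in $L^2$.

Second, fix $v$ and put $\Delta(l)=\e^{-G(l+v)}-\e^{-G(l)}$. By (\ref{mom}),
\[
\E\Big[\Big(\int_0^T(\e^{-D}-1)\,\dd\LL_l\Big)^2\,\Big|\,G\Big]
=2\int_0^T\Delta(l)\int\Delta(l')k_l(l')\,\dd l'\,\dd l.
\]
Here $k_l(l')=(2\pi)^{-1}\phi(l)^{-1/2}(\phi(l')-\phi(l))^{-1/2}$ for $l<l'<T$, and
$k_l=0$ elsewhere. In the inner integral, move the difference from $\e^{-G}$ onto
$k_l$. Because $k_l$ decreases on $(l,\infty)$,
\[
\int|k_l(l'-v)-k_l(l')|\,\dd l'=2\int_l^{l+v}k_l(l')\,\dd l'\le\CC\,l^{-1/2}v^{1/2}.
\]
The conditional second moment is thus at most $\CC v^{1/2}\sup|\Delta|$. Its mean is
$o(v^{1/2})$, by continuity of $G$ and dominated convergence. After averaging over
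$v\le u$, the contribution to (\ref{count}) is $o(u^{1/4})$ in $L^2$, and hence
$o(u^{2H})$.

Third, Taylor expansion of (\ref{split}) gives
\[
u^{2H}\big(c_H\sigma^2+b_u(l)\big)
=\tfrac32\big(\overline D\big)^2-\tfrac12\overline{D^2}
+O\big(\CC\sup_{v\le u}|D|^3\big).
\]
When $G_0=0$, the quadratic terms have mean
\[
\sigma^2u^{2H}\left(\frac{3}{2(2H+2)}-\frac1{2(2H+1)}\right)=c_H\sigma^2u^{2H}.
\]
The cubic remainder and the terms involving $G_0$ change $b_u(l)$ by $O(u^H)$ in
every $L^p$. By self-similarity, what remains of $b_u$ has the law of a fixed centered
stationary process evaluated at $l/u$. That process is ergodic, because the increments
of $\B^H$ are. So $b_u(l)$ is bounded in every $L^p$, $p<\infty$, uniformly in $u$ and
$l$, and its integral over any fixed interval tends to zero in every such $L^p$.

Extend $R_G$ symmetrically to $[0,T]^2$. Since $R_G(l,l')\le\CC\,l^{-1/2}(l'-l)^{-1/2}$
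for $l<l'$, we have $\|R_G\|_{3/2}\le\CC$. Now
\[
\E\Big(\int_0^Tb_u\,\dd\LL\Big)^2=\E\iint b_u(l)b_u(l')R_G(l,l')\,\dd l\,\dd l'.
\]
Replace $R_G$ by its averages $R^{(k)}$ over the squares of the $k$th dyadic grid. By
H\"older's inequality the error is at most $\E[\|b_u\|_3^2\,\|R_G-R^{(k)}\|_{3/2}]$.
This tends to zero as $k\to\infty$, uniformly in $u$. For fixed $k$, the resulting
expression involves only integrals of $b_u$ over finitely many intervals, with
coefficients having all moments, and it tends to zero with $u$. Hence
$\int_0^Tb_u\,\dd\LL\to0$ in $L^2$, and (\ref{test}) follows.

\section{Conclusion}

For a linear sweep with $\eps=O(\sqrt\mu)$, the last zero is within a factor of order
$|\log\mu|^{1/2}$ of the best possible use of the zeros. The missing information lies
before the bifurcation. Each doubling of the distance from the critical point
supplies about the same amount, and the estimator (\ref{est}) collects all of it to
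leading order. Perturbations of the sweep are revealed exactly when their quadratic
variation across the gaps diverges. For fractional multiplicative noise this gives the
threshold $H=1/4$, which falls to $1/8$ when the path of the noise is unknown.

Two questions are not settled here. Theorem 1 does not cover the large-noise regime
$\eps\gg\sqrt\mu$ of \cite{JL}. For $1/8<H\le1/4$, Theorem 3(b) gives absolute
continuity in one direction, which rules out certain detection, but we have not proved
equivalence.

\appendix
\section*{Appendices}

\subsection*{1. Relative entropy of the gaps}

Let $\tilde\phi$ be the time change belonging to $\tG$. It carries $P_\tG$ to $P_0$,
and $P_G$ to the law belonging to $(G-\tG)\circ\tilde\phi^{-1}$. It also carries
compensators to compensators, and preserves the ratio $n_G/n_\tG$. In both lemmas we
may therefore take $\tG=0$ on $[0,\infty)$.

To prove Lemma 1, index the gap lengths $u$ by local time $s$. The resulting point
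process determines $\Z$ and has compensator $\rho\,\dd\beta$, where
$\dd\beta=(2\pi)^{-1/2}u^{-3/2}\dd u\,\dd s$. Under $P_0$ it is Poisson with intensity
$\beta$.

Restrict it to $\{s\le m,\ u>1/m\}$, a set of finite $\beta$-measure. In its own
filtration, the restriction has compensator $\hat\rho\,\dd\beta$, where $\hat\rho$ is
the predictable projection of $\rho$. We may assume that the bound to be proved is
finite. The likelihood formula for marked point processes \cite{Ja,JS} then gives the
log-density with respect to the Poisson law as
$\sum\log\hat\rho-\int(\hat\rho-1)\dd\beta$. Its mean is
$\E\int\psi(\hat\rho)\dd\beta\le\E\int\psi(\rho)\dd\beta$, by Jensen's inequality.
Relative entropy converges along increasing $\sigma$-fields, so $m\to\infty$ gives
the bound in (a).

If the points after a stopping time are replaced by an independent Poisson process,
then $\rho$ is replaced by $1$ after that time. Stopping at $s=\LL_T$ gives the rest
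of (a). For (b), let $A_s$ be the part of $A$ accumulated by local time $s$, and stop
at $\inf\{s:A_s>m\}$. As $A_s$ is left-continuous, the modified process has relative
entropy at most $m$, so its law is absolutely continuous. It coincides with the
original process on $\{A\le m\}$. Letting $m\to\infty$ proves (b).

\subsection*{2. Recovering the sweep from the gap intensity}

To prove Lemma 2, take $\tG=0$ and normalize so that $l=0$ and $h(0)=0$. Put
$m(r)=r^{-1}\int_0^r\e^{-2h}$. Then $\rho(r)=\rho(0,r)$ satisfies
\begin{equation}
\log\rho=-2h-\tfrac32\log m,
\label{logrho}
\end{equation}
whence $|\log\rho|\le5\omega$. The definition of $m$ and the identity (\ref{tail}) give
\[
m(r)-1=\int_0^1(\e^{-2h(sr)}-1)\,\dd s,\qquad
m(r)^{-1/2}-1=\frac12\int_1^\infty\frac{\rho(sr)-1}{s^{3/2}}\,\dd s.
\]
The norm defined by $\|F\|^2=\int_0^\infty F(r)^2r^{-3/2}\dd r$ satisfies
$\|F(s\,\cdot)\|=s^{1/4}\|F\|$. Minkowski's inequality therefore gives the two Hardy
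inequalities
\[
\|m-1\|\le\tfrac45\|\e^{-2h}-1\|,\qquad \|m^{-1/2}-1\|\le2\|\rho-1\|.
\]
The functions $\e^{-2h}$, $m$ and $\rho$ take values in a compact subset of
$(0,\infty)$ that depends only on $\omega$. So $\|\log m\|$ is at most $C_\omega\|h\|$,
and also at most $C_\omega\|\rho-1\|$. With (\ref{logrho}), this gives
$\|\rho-1\|\asymp\|h\|$.

\subsection*{3. The information constant}

By (\ref{tail}),
\[
\int_u^\infty\gamma^{3/2}\nu(\gamma v)\,\dd v
=\sqrt{\frac2{\pi u}}\left(\frac{\e^{2\gamma u}-1}{2\gamma u}\right)^{-1/2}.
\]
The first two $\gamma$-derivatives of the right-hand side tend to zero with $u$.
At $\gamma=1$ this says that $\int q\nu=0$ and $\int(q^2-w)\nu=0$.

The substitution $y=\e^{-2x}$ gives
\[
\frac1{\sqrt\pi}\int_0^\infty w\nu
=\frac3{2\pi}\int_0^1\left(1-\frac{y\log^2y}{(1-y)^2}\right)y^{-1/2}(1-y)^{b-1}\dd y
\quad\hbox{at } b=-\tfrac12.
\]
The last integral is analytic for ${\rm Re}\,b>-2$. For $b>2$ it equals
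$B(\frac12,b)-\partial_z^2B(\frac32+z,b-2)|_{z=0}$, where $B$ is the beta function, and
this identity continues analytically to $b=-\frac12$. There $B(\frac12,-\frac12)=0$, and
\[
B(\tfrac32+z,-\tfrac52)=\Gamma(-\tfrac52)\,z(z-1)\frac{\Gamma(\frac32+z)}{\Gamma(1+z)}
=\frac{4\pi}{15}\big(z+(1-2\log2)z^2+O(z^3)\big).
\]
Hence $\pi^{-1/2}\int w\nu=\frac3{2\pi}\cdot\frac{8\pi}{15}(2\log2-1)=I$, which proves
(\ref{const}).

\begin{thebibliography}{99}

\bibitem{JL} K. M. Jansons and G. D. Lythe, Stochastic calculus: application to dynamic
bifurcations and threshold crossings, {\em J. Stat. Phys.} {\bf 90} (1998);
arXiv:adap-org/9707003.

\bibitem{BG} N. Berglund and B. Gentz, Pathwise description of dynamic pitchfork
bifurcations with additive noise, {\em Probab. Theory Related Fields} {\bf 122} (2002);
arXiv:math/0008208.

\bibitem{FZ} D. Florens-Zmirou, Statistics on crossings of discretized diffusions and
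local time, {\em Stochastic Process. Appl.} {\bf 39} (1991).

\bibitem{Ha} A. Hasan, Y. Chen, Y. Ng, M. Abdelghani, A. Schneider and V. Tarokh,
Inference and sampling of point processes from diffusion excursions, arXiv:2306.00762.

\bibitem{HL} J. L. Hodges and E. L. Lehmann, Some applications of the Cram\'er--Rao
inequality, {\em Proc. Second Berkeley Symposium} (1951).

\bibitem{vdV} A. W. van der Vaart, {\em Asymptotic Statistics} (Cambridge University
Press, 1998).

\bibitem{RYZ} M.-K. von Renesse, M. Yor and L. Zambotti, Quasi-invariance properties of
a class of subordinators, arXiv:0706.3010.

\bibitem{JS} J. Jacod and A. N. Shiryaev, {\em Limit Theorems for Stochastic Processes},
2nd ed.\ (Springer, 2003), Chapters III, IV and VIII.

\bibitem{SV} R. L. Schilling and Z. Vondra\v cek, Absolute continuity and singularity of
probability measures induced by a purely discontinuous Girsanov transform of a stable
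process, arXiv:1403.7364.

\bibitem{Ch} P. Cheridito, Mixed fractional Brownian motion, {\em Bernoulli} {\bf 7}
(2001).

\bibitem{RY} D. Revuz and M. Yor, {\em Continuous Martingales and Brownian Motion},
3rd ed.\ (Springer, 1999), Chapters VI and XII.

\bibitem{FPY} P. Fitzsimmons, J. Pitman and M. Yor, Markovian bridges: construction, Palm
interpretation, and splicing, in {\em Seminar on Stochastic Processes, 1992}
(Birkh\"auser, 1993).

\bibitem{PY} J. Pitman and M. Yor, On the lengths of excursions of some Markov processes,
in {\em S\'eminaire de Probabilit\'es XXXI} (Springer, 1997).

\bibitem{Ja} J. Jacod, Multivariate point processes: predictable projection,
Radon--Nikodym derivatives, representation of martingales,
{\em Z. Wahrsch. Verw. Gebiete} {\bf 31} (1975).

\end{thebibliography}

\end{document}
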